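\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\newtheorem{defin}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bx}{\boldsymbol{x}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short proof of the classification of\\ bivariate normal mixtures with two components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kabata, Matsumoto, Uchida and Ueki showed that pairs of bivariate normal densities with distinct means fall into three $\A$-equivalence classes, described the classes statistically, and bounded the number of modes of the mixture in each class. We give a short direct proof of these results. For non-proportional covariances, one substitution turns the pair into the mapping $(x,y^4+xy^2+\varepsilon y)$. All bounds on the modes follow from Rolle's theorem and one polynomial of degree six. The only outside result used is Whitney's criterion for folds and cusps. We also correct the definition of codirectionality.
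\end{abstract}

\section{Introduction}
Mixtures of normal distributions are a standard model for data drawn from several populations, and their modes are often read as clusters. This paper concerns mixtures of two normal distributions on the plane.

For $i=1,2$, take a mean $\bmu_i\in\R^2$ and a positive definite covariance matrix $\Sigma_i$, and write
\[
f_i(\bx)=\frac{1}{2\pi|\Sigma_i|^{1/2}}\exp\Bigl(-\frac12(\bx-\bmu_i)^T\Sigma_i^{-1}(\bx-\bmu_i)\Bigr),\qquad \bx=(x,y).
\]
We assume $\bmu_1\neq\bmu_2$ throughout. A \emph{mode} of the mixture
\[
M_c=cf_1+(1-c)f_2\qquad(0\le c\le1)
\]
is a local maximum point, and the \emph{modality} of the pair is the largest number of modes as $c$ varies. See \cite{AEH,AR} for the history and the recent state of the problem of counting modes.

Kabata, Matsumoto, Uchida and Ueki \cite{KMUU} studied the mixture through the product mapping $F=(f_1,f_2)\colon\R^2\to\R_{>0}^2$, its singular set $S(F)=\{\det J_F=0\}$ and its singular value set $C(F)=F(S(F))$. Two mappings are \emph{$\A$-equivalent} if diffeomorphisms between their sources and between their targets carry one to the other. As in \cite[\S3]{KMUU}, the target of $F$ is the open quadrant.

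The main result of \cite{KMUU} is the classification shown in Table \ref{tab}; it consists of their Corollary 3.1 and Theorems 3.7, 4.1, 4.2 and 4.5. We prove the whole table. One correction is necessary. Codirectionality as defined in \cite{KMUU} is not invariant under affine transformations, and part 1 of their Theorem 3.7 fails if read literally (Example \ref{ex:counter}). We use the invariant form of the definition, which agrees with theirs in the standardized coordinates where their proof takes place.

\begin{table}[!htb]
\begin{center}
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{c|c|c|c|c|c}
\hline
Type & $S(F)$ & Normal form & Proportional & Codirectional & Modalities\\
\hline\hline
1 & hyperbola & $(x,y^4+xy^2+y)$ & no & no & 1, 2, 3\\
\hline
2 & two crossing lines & $(x,y^4+xy^2)$ & no & yes & 1, 2\\
\hline
3 & line & $(x,y^2)$ & yes & $-$ & 1, 2\\
\hline
\end{tabular}
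\end{center}
\caption{The three types. The normal forms are global. All singular points are folds, apart from one cusp in Type 1 and the node in Type 2.}
\label{tab}
\end{table}

The proof in \cite{KMUU} rests on the classification of generalized distance-squared mappings \cite{INOR}, a separate chain of coordinate changes for Type 2, the curvature theory of the ridgeline \cite{RL}, and the three-mode bound of \cite{RR}. Two observations let us do without these results. First, a linear combination of $\log f_1$ and $\log f_2$ is a global coordinate on the plane. Using it produces the normal forms of Types 1 and 2 at once, and reduces the search for non-fold points to the equation $8y^3=\varepsilon$. Second, four modes would force a certain sextic to be positive on the negative axis, whereas the product of three of its values there is visibly nonpositive.

Section 2 carries out the substitution for a pair of quadratic functions. Section 3 deduces the classification of $F$ and its statistical description. Section 4 bounds the number of modes, which completes the proof of the theorems of \cite{KMUU}. Section 5 shows that every modality in the table occurs.

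\begin{rem}
Other routes to the $\A$-classes are known. Ichiki, Nishimura, Oset Sinha and Ruas \cite{INOR} reduce the generic case to $(x^2+\alpha y,y^2+\beta x)$. Farnik and Jelonek \cite{FJ} and Nien, Peckham and McGehee \cite{NPM} list all quadratic mappings of the plane up to affine equivalence, and \cite{NPM} stresses the economy of examining one representative per class. We skip the affine classification altogether. A parabolic shear like ours appears near the end of the proof of \cite[Proposition 2.3]{KMUU}, for Type 2 only; our point is that it can be applied at the outset, to both types.

The strategy of Section 4 comes from earlier work. The restriction to the ridgeline and the passage to a polynomial are due to Ray and Lindsay \cite{RL}. Diagonalizing the covariances and finding roots outside the admissible interval is the approach of Ray and Ren \cite{RR}, who treat all dimensions. What we add there is a short derivation, and the identity (\ref{eq:product}), which settles the planar case without locating any root or distinguishing cases.
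\end{rem}

\section{Quadratic mapping}
In this section we study $Q=(Q_1,Q_2)\colon\R^2\to\R^2$, where
\begin{equation}\label{eq:Q}
Q_1=x^2+y^2,\qquad Q_2=ax^2+by^2-2px-2qy,
\end{equation}
and the constants satisfy
\begin{equation}\label{eq:conv}
a,b>0,\qquad p\neq0,\qquad q=0\ \text{ if }\ a=b.
\end{equation}
Put $U_\varepsilon(x,y)=(x,\,y^4+xy^2+\varepsilon y)$.

\begin{prop}\label{prop:normal}
The mapping $Q$ is of one of three types.
\begin{enumerate}
\item If $a\neq b$ and $q\neq0$, then $Q$ is $\A$-equivalent to $U_1$, and $S(Q)$ is a rectangular hyperbola.
\item If $a\neq b$ and $q=0$, then $Q$ is $\A$-equivalent to $U_0$, and $S(Q)$ is a pair of crossing lines.
\item If $a=b$, then $Q$ is $\A$-equivalent to $(x,y^2)$, and $S(Q)$ is a line.
\end{enumerate}
\end{prop}

\begin{proof}
We have
\[
aQ_1-Q_2=2px+2qy-(b-a)y^2,\qquad \tfrac14\det J_Q=(b-a)xy-qx+py.
\]
If $a=b$, these equal $2px$ and $py$. So $S(Q)$ is a line, and $Q$ is equivalent to $(x,x^2+y^2)$, hence to $(x,y^2)$.

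Let $a\neq b$. Then $S(Q)$ has the equation
\[
\bigl((b-a)x+p\bigr)\bigl((b-a)y-q\bigr)=-pq,
\]
which gives its shape. Set $\ell=2p/(b-a)$ and $r=q/(2p)$. The substitution
\[
x=\ell(u+v^2),\qquad y=\ell(v+r)
\]
is a diffeomorphism of the plane, and it gives
\[
\frac{aQ_1-Q_2}{2p\ell}-r^2=u,\qquad
\frac{Q_1}{\ell^2}-r^2=v^4+(2u+1)v^2+2rv+u^2.
\]
The left-hand sides are affine coordinates on the target. Subtract the square of the first from the second, and then use $2u+1$ as the first coordinate of both source and target. The result is $U_{q/p}$. If $q\ne0$, let $s$ be the real cube root of $q/p$. Then $U_{q/p}(s^2x,sy)=\bigl(s^2x,\,s^4(y^4+xy^2+y)\bigr)$, which is equivalent to $U_1$.
\end{proof}

A singular point is a \emph{fold} or a \emph{cusp} if the germ there is $\A$-equivalent to the germ at the origin of $(x,y^2)$ or of $(x,xy+y^3)$, respectively. Whitney's criterion \cite{W}, also used in \cite{INOR}, reads as follows for a smooth mapping $(x,g(x,y))$. A point with $g_y=0$ is a fold if and only if $g_{yy}\neq0$ there, and a cusp if and only if $g_{yy}=0$ and $g_{xy}g_{yyy}\neq0$ there.

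\begin{prop}\label{prop:sing}
Each of $U_1$ and $U_0$ has exactly one singular point that is not a fold. For $U_1$ it is a cusp, and for $U_0$ it is the node of $S(U_0)$. The set $C(U_0)$ consists of a line and a doubly covered curve.
\end{prop}

\begin{proof}
For $g=y^4+xy^2+\varepsilon y$, the equations
\[
g_y=4y^3+2xy+\varepsilon=0,\qquad g_{yy}=12y^2+2x=0
\]
amount to $x=-6y^2$ and $8y^3=\varepsilon$, so they have exactly one solution. If $\varepsilon=1$, then $g_{xy}g_{yyy}=48y^2\neq0$ there, and the point is a cusp. If $\varepsilon=0$, the solution is the origin, where the two branches $y=0$ and $x=-2y^2$ of $S(U_0)$ cross. Their images are the line $(x,0)$ and the curve $(-2y^2,-y^4)$, on which $y$ and $-y$ give the same point.
\end{proof}

\section{Product mapping of two normal densities}
Choose affine coordinates in which $\bmu_1=0$ and $\Sigma_1=I$, and rotate them so that $\Sigma_2^{-1}=\diag(a,b)$. Let $(p,q)$ be the nonzero vector $\Sigma_2^{-1}\bmu_2$. Exchanging the axes if necessary, and rotating once more if $a=b$, we obtain (\ref{eq:conv}). In these \emph{standard coordinates},
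\begin{equation}\label{eq:std}
f_i=k_ie^{-Q_i/2}\qquad(i=1,2)
\end{equation}
with constants $k_i>0$ and with $Q_i$ as in (\ref{eq:Q}).

\begin{thm}\label{thm:class}
The mappings $F=(f_1,f_2)$ with $\bmu_1\neq\bmu_2$ form exactly three $\A$-equivalence classes.
\begin{description}
\item[Type 1.] $F$ is equivalent to $(x,y^4+xy^2+y)$. The set $S(F)$ is a hyperbola, made up of folds and exactly one cusp.
\item[Type 2.] $F$ is equivalent to $(x,y^4+xy^2)$. The set $S(F)$ is a pair of crossing lines, and the node is its only non-fold point. The set $C(F)$ consists of a smooth curve and a doubly covered curve.
\item[Type 3.] $F$ is equivalent to $(x,y^2)$. The set $S(F)$ is a line of folds.
\end{description}
\end{thm}

\begin{proof}
By (\ref{eq:std}), $F$ is obtained from $Q$ by an affine change of the source and a diffeomorphism $\R^2\to\R^2_{>0}$ of the target. Apply Propositions \ref{prop:normal} and \ref{prop:sing}. All three types occur, since any constants satisfying (\ref{eq:conv}) come from a pair of densities. The types are inequivalent, since their singular sets are not homeomorphic.
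\end{proof}

We next read off the type from the original parameters. Put $\bd=\bmu_2-\bmu_1$. The covariance matrices are \emph{proportional} if one is a scalar multiple of the other.

\begin{defin}\label{def:codir}
Densities $f_1,f_2$ with non-proportional covariance matrices are \emph{codirectional} if $\Sigma_1^{-1}\bd$ and $\Sigma_2^{-1}\bd$ are parallel.
\end{defin}

\begin{thm}\label{thm:char}
If $\Sigma_1$ and $\Sigma_2$ are proportional, then $F$ is of Type 3. Otherwise $F$ is of Type 2 when $f_1,f_2$ are codirectional, and of Type 1 when they are not. In Type 1, the hyperbola is rectangular in all affine coordinates with $\Sigma_1=I$.
\end{thm}

\begin{proof}
An affine change with linear part $L$ replaces $\Sigma_i$ by $L\Sigma_iL^T$ and $\Sigma_i^{-1}\bd$ by $(L^T)^{-1}\Sigma_i^{-1}\bd$. Both conditions can therefore be tested in standard coordinates. There proportionality means $a=b$. For $a\neq b$, the vectors $\Sigma_1^{-1}\bd=(p/a,q/b)$ and $\Sigma_2^{-1}\bd=(p,q)$ are parallel exactly when $q=0$. These are the cases of Proposition \ref{prop:normal}. Finally, coordinates with $\Sigma_1=I$ differ from standard ones by an isometry.
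\end{proof}

\begin{rem}
In \cite[Definition 3.3]{KMUU}, $\bd$ is required to be a common eigenvector of $\Sigma_1$ and $\Sigma_2$. This implies our condition, and is equivalent to it when $\Sigma_1=I$. Hence the statements of \cite{KMUU} on the type and modality of codirectional pairs follow from ours as printed. Their Theorem 3.7(1), which asserts that all other non-proportional pairs give a rectangular hyperbola, follows when $\Sigma_1=I$. The next example shows that it fails in general.
\end{rem}

\begin{exam}\label{ex:counter}
Take $\bmu_1=(0,0)$, $\bmu_2=(1,0)$ and
\[
\Sigma_1=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad
\Sigma_2=\begin{pmatrix}3&2\\2&2\end{pmatrix}.
\]
Then $\bd$ is an eigenvector of neither matrix. However, $(x-y,y)$ are standard coordinates with $(a,b,p,q)=(1,\frac12,1,0)$, so $S(F)$ is the pair of lines $y=0$ and $x-y=2$. If instead $\bmu_2=(2,1)$, then $q=\frac12$, and $S(F)$ is a hyperbola whose asymptotes are parallel to these two lines. It is not rectangular in the coordinates $(x,y)$.
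\end{exam}

\section{Modality}
An affine change of coordinates preserves the number of modes, so we keep the form (\ref{eq:std}). The modes are controlled by the monic sextic
\[
P(t)=(t+a)^3(t+b)^3-t(t+1)\bigl(p^2(t+b)^3+q^2(t+a)^3\bigr).
\]
The following lemma is a form of the criterion of Ray and Lindsay \cite{RL}. Its proof does not assume that the modes are isolated or nondegenerate.

\begin{lem}\label{lem:rolle}
If $M_c$ has $m$ distinct modes, then $P$ has at least $2m-2$ distinct positive roots.
\end{lem}

\begin{proof}
A single normal density has one mode, so let $0<c<1$. Put $E_1=cf_1$ and $E_2=(1-c)f_2$. A critical point of $M_c$ satisfies $t\nabla Q_1+\nabla Q_2=0$ with $t=E_1/E_2>0$. Solving this equation shows that the point lies on the ridgeline
\[
\gamma(t)=\Bigl(\frac{p}{t+a},\frac{q}{t+b}\Bigr),\qquad t>0.
\]
Restrict all functions to $\gamma$, and let a prime denote $d/dt$. Then $tQ_1'+Q_2'=0$ and $Q_1'=-2R$, where
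\[
R=\frac{p^2}{(t+a)^3}+\frac{q^2}{(t+b)^3}>0.
\]
Hence $E_1'=RE_1$ and $E_2'=-tRE_2$. It follows that $M_c'=R(E_1-tE_2)$ has the same zeros as $h=\log(tE_2/E_1)$, and that
\begin{equation}\label{eq:h}
h'=\frac1t-(t+1)R=\frac{P(t)}{t(t+a)^3(t+b)^3}.
\end{equation}
The $m$ modes give $m$ local maximum points of $M_c\circ\gamma$, and a local minimum point lies strictly between each two consecutive ones. So $h$ has at least $2m-1$ zeros, and Rolle's theorem gives at least $2m-2$ zeros of $h'$.
\end{proof}

\begin{thm}\label{thm:modes}
For every $c$, the mixture $M_c$ has at most three modes. In Types 2 and 3 it has at most two.
\end{thm}

\begin{proof}
Four modes would give $P(t)=\prod_{j=1}^6(t-t_j)$ with all $t_j>0$, so $P$ would be positive on the negative axis. But
\begin{gather*}
P(-1)=(1-a)^3(1-b)^3,\\
P(-a)=a(1-a)p^2(b-a)^3,\qquad P(-b)=b(1-b)q^2(a-b)^3,
\end{gather*}
and therefore
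\begin{equation}\label{eq:product}
P(-1)P(-a)P(-b)=-ab\,p^2q^2(1-a)^4(1-b)^4(a-b)^6\le0.
\end{equation}
In Types 2 and 3 we have $q=0$, so $(t+b)^3$ divides $P$. This leaves at most three positive roots, whereas three modes would require four.
\end{proof}

\section{Examples}
We finish by realizing each modality in Table \ref{tab}. Every $M_c$ has a mode, since it is positive and tends to zero at infinity. We use two facts about the pairs with $a=1$ and a fixed $b\ge1$.

\begin{enumerate}
\item[(i)] \emph{If $p^2+q^2<4$, the modality is one.} Indeed, for $t>0$,
\[
t(t+1)R\le(p^2+q^2)\frac{t}{(t+1)^2}<1.
\]
By (\ref{eq:h}), $P$ has no positive root, and Lemma \ref{lem:rolle} applies.

\item[(ii)] \emph{If $p=4$ and $|q|$ is small enough, the modality is two.} For $q=0$ and a suitable $c$, the mixture is a positive multiple of
\[
e^{-(x^2+y^2)/2}+e^{-((x-4)^2+by^2)/2}.
\]
This function exceeds $1$ at $(0,0)$ and $(4,0)$, and is at most $e^{-1/2}+e^{-9/2}<1$ on the unit circles around them. So each circle encloses a mode, and this persists for small $q$. Also, for small $q$, three of the six complex roots of $P$ remain near $-b$. Lemma \ref{lem:rolle} then excludes three modes for every $c$.
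\end{enumerate}

\subsection{Type 1}
Taking $b=2$ and a small $q\neq0$ in (i) and (ii) gives modalities one and two. For modality three we use a variant of \cite[Example 1]{RL} that can be checked by hand.

\begin{exam}
Take $\bmu_1=(1,0)$, $\bmu_2=(0,1)$, $\Sigma_1=\diag(\frac12,\frac1{64})$ and $\Sigma_2=\diag(\frac1{64},\frac12)$. Then $M_{1/2}$ is a positive multiple of
\[
e^{-(x-1)^2-32y^2}+e^{-32x^2-(y-1)^2}.
\]
Consider the three disjoint axis-parallel squares of side $\frac12$ centered at $\bmu_1$, $\bmu_2$ and the origin. For the first two, the function exceeds $1$ at the center and is at most $e^{-1/16}+e^{-18}<1$ on the boundary. For the third, it equals $2/e>0.73$ at the center and is at most $e^{-9/16}+e^{-2}<0.71$ on the boundary. Each square thus contains a mode. By Theorem \ref{thm:modes}, the pair is of Type 1 and has modality three.
\end{exam}

\subsection{Types 2 and 3}
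Take $q=0$, with $b=2$ for Type 2 and $b=1$ for Type 3. By (i) and (ii), the modality is one for $p=1$ and two for $p=4$.

\end{document}
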